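# Sharp Convergence Rates of Randomized Quasi-Monte Carlo Deep Learning for Linear Kolmogorov Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep learning method for linear Kolmogorov partial differential equations (PDEs) fits a neural network to simulated labels by least squares. For $n$ randomized quasi-Monte Carlo (RQMC) points and a fixed class of swish networks, Xiao, Fu and Wang bounded the mean generalization error by $O(n^{-1+\epsilon})$. Keeping their estimator and assumptions, we prove the rate $O(n^{-2+\epsilon})$ for almost every initial function, and a rate $O(n^{-\kappa})$ with some $\kappa>1$ for every initial function. If the network grows slowly with $n$, then the whole mean squared error, approximation error included, is $O(n^{-2+\epsilon})$ for every initial function. Lower bounds for the heat equation show that the exponent $2$ is optimal, that Monte Carlo (MC) sampling reaches only half of it, and that "almost every" cannot be dropped for a fixed network. We also obtain rates of arbitrary order for a weighted loss, and a rate faster than $n^{-1}$ for Lipschitz option payoffs.

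## 1. Introduction

Linear Kolmogorov PDEs describe expectations of diffusion processes, and they include the heat and Black–Scholes equations. Their dimension is often too large for a grid. Beck et al. [1] used the Feynman–Kac formula to turn the computation of the solution on a cube into a regression problem for a neural network. Berner, Grohs and Jentzen [2] analyzed empirical risk minimization (ERM) for this problem with independent samples.

Because the data are simulated, they can be generated from quasi-Monte Carlo points. Mishra and Rusch [16] and Longo et al. [14] bounded the gap between training and test error for such points when the labels are exact values of the target. Fu and Wang [10] treated the Deep Ritz method. Liu and Owen [12] related optimization error to the RQMC variance under strong convexity, which network losses do not have.

The closest work is that of Xiao, Fu and Wang [23]. For Kolmogorov PDEs with affine coefficients, they proved that the mean generalization error is $O(n^{-1+\epsilon})$ with scrambled nets and $O(n^{-1/2+\epsilon})$ with MC. Ouyang, Xiao and Wang [18] obtained the same two exponents for nonlinear PDEs. We know of no better RQMC exponent for this problem. These bounds do not by themselves separate the two sampling methods. Indeed, as noted in [23], MC can already achieve $O(n^{-1+\epsilon})$ when the target belongs to the network class.

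In this paper we double the RQMC exponent. Under the assumptions of [23], Theorem 3.4 gives the following.

1. For every fixed network class and every initial function $\varphi$, the mean generalization error is $O(n^{-\kappa})$ for some $\kappa>1$.
2. It is $O(n^{-2+\epsilon})$ for the initial function $\varphi+p$, for Lebesgue almost every polynomial $p$ of a fixed, sufficiently large degree.
3. For every $\varphi$, networks of slowly growing size have total mean squared error $O(n^{-2+\epsilon})$.

No convexity, identifiability or Hessian condition is imposed. Theorems 4.1 and 4.2 show that the exponent $2$ is exact in general, and that exceptional initial functions have exact exponents arbitrarily close to $1$.

The argument in [23] bounds the quadrature error of each loss separately. We bound the quadrature error of a difference of two losses by a small multiple of the $L^2$ distance between the two networks. This is possible because the $C^r$ and $L^2$ norms are equivalent on differences of networks from a fixed class.

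Several ideas are borrowed. The Noetherian argument for the norm equivalence follows Bautin's approach to analytic families, as developed by Roytwarf and Yomdin [22, 24]. Combining a Lipschitz perturbation with a growth condition is standard in optimization [4], and Łojasiewicz growth has been used for ERM with independent data [8]. Generic quadratic growth under linear perturbations is also a known principle [7].

Section 2 sets up the problem. Section 3 proves the upper bounds. Section 4 gives lower bounds for the heat equation and treats nonsmooth Black–Scholes payoffs. Section 5 concludes, and two appendices contain auxiliary estimates.

## 2. Preliminaries

### 2.1. Deep learning framework for linear Kolmogorov PDEs

Consider
$$
\partial_tu=\tfrac12\operatorname{Trace}\big(\sigma\sigma^{\top}\nabla_x^2u\big)+\mu\cdot\nabla_xu,\qquad u(0,\cdot)=\varphi . \tag{2.1}
$$
We seek the Feynman–Kac solution $u^*(T,x)=\mathbb E[\varphi(S_T)\mid S_0=x]$ on $K=[a,b]^d$, where $dS_t=\mu(S_t)dt+\sigma(S_t)dB_t$.

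Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(K)$ with the uniform probability measure. Put $\|h\|_{C^r}=\max_{|\alpha|\le r}\sup_K|\partial^\alpha h|$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and let $P_k$ be the orthogonal projection onto it. The standard normal distribution function and density are $\Phi$ and $\phi$.

**Definition 2.1 (Swish networks).** Let $\rho(y)=y/(1+e^{-y})$. Fix a depth $L\ge2$, widths $(N_0,\dots,N_L)$ with $N_0=d$ and $N_L=1$, and a bound $R>0$. A network is a function
$$
f_\theta=W_L\circ\rho\circ W_{L-1}\circ\cdots\circ\rho\circ W_1,
$$
where $W_l:\mathbb R^{N_{l-1}}\to\mathbb R^{N_l}$ is affine and $\theta\in\mathbb R^P$ lists all weights and biases. Set
$$
\Theta=[-R,R]^P,\qquad \mathcal H=\{f_\theta|_K:\theta\in\Theta\},\qquad \Lambda=\big(\max(1,R)\max_lN_l\big)^L .
$$

**Framework 2.1** (cf. [23]). Let $s=d+D$ with $D\ge1$, let $U$ be uniform on $(0,1)^s$, and let $F\in L^2((0,1)^s)$. The input is $X=a+(b-a)U_{1:d}$, the label is $Y=F(U)$, and the target is $f^*(x)=\mathbb E[Y\mid X=x]$. Functions on $K$ are regarded as functions of $u$ through $x=a+(b-a)u_{1:d}$.

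A *sample* consists of random points $\boldsymbol u_1,\dots,\boldsymbol u_n\in(0,1)^s$ and weights $\omega_i$. All weights equal $1$ except in Theorem 3.5. Put
$$
Q_ng=\frac1n\sum_{i=1}^n\omega_ig(\boldsymbol u_i),\qquad \Delta_ng=Q_ng-\int_{(0,1)^s}g(u)\,du .
$$
The risk is $\mathcal L(f)=\mathbb E(f(X)-Y)^2$ and the empirical risk is $\mathcal L_n(f)=Q_n((f-F)^2)$. Let $f_{\mathcal H}$ be any minimizer of $\mathcal L$ over $\mathcal H$, and let $\hat f_n$ be any measurable minimizer of $\mathcal L_n$ over $\mathcal H$.

The letters $C,c$ denote positive constants independent of $n$ and of the realization of the sample. They may depend on the problem, on exponents such as $\epsilon$, and, unless stated otherwise, on $\mathcal H$.

### 2.2. Randomized quasi-Monte Carlo methods

An *RQMC sample* consists of the first $n=\beta^m$ points of a $(t,s)$-sequence in base $\beta$ under nested uniform scrambling [19]. Each point is uniform, and different coordinates are scrambled independently. Almost surely, each elementary interval of volume at least $\beta^{t-m}$ contains exactly its share of the points.

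Owen [20, Theorem 1] proved that $\mathbb E|\Delta_ng|^2\le\Gamma n^{-1}\operatorname{Var}g(U)$ for $g\in L^2$, with $\Gamma=\beta^t((\beta+1)/(\beta-1))^s$. Consequently
$$
\mathbb E|\Delta_ng|^2\le\frac{\Gamma}{n}\,\|g-g_0\|_{L^2}^2 \tag{2.2}
$$
whenever $g_0$ is a linear combination of indicators of elementary intervals of volume at least $\beta^{t-m}$.

### 2.3. Analysis of the estimation error

Since $\mathcal L(f)-\mathcal L(f^*)=\|f-f^*\|^2$, the estimation error splits into a generalization error and an approximation error:
$$
\mathcal E_n:=\|\hat f_n-f^*\|^2=\mathcal G_n+\mathcal A,\qquad
\mathcal G_n:=\mathcal L(\hat f_n)-\mathcal L(f_{\mathcal H}),\qquad
\mathcal A:=\|f_{\mathcal H}-f^*\|^2 .
$$
Our upper bounds depend on the sample only through
$$
Z_n=Z_{n,r}:=\sup_{\|h\|_{C^r}\le1}\big(|\Delta_n(hF)|+|\Delta_nh|\big),
$$
which does not involve $\mathcal H$.

**Definition 2.2.** The sample has *order $\nu>0$ with index $r\ge1$* if $\mathbb EZ_{n,r}^2=O(n^{-2\nu+\epsilon})$ for every $\epsilon>0$.

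**Lemma 2.1.** *Let $\mathcal D_n=\mathcal L_n-\mathcal L$. For every choice of $f_{\mathcal H}$,*
$$
\mathcal G_n\le \mathcal D_n(f_{\mathcal H})-\mathcal D_n(\hat f_n). \tag{2.3}
$$
*For $f,g\in C^r(K)$, with $C$ depending only on $r$,*
$$
|\mathcal D_n(f)-\mathcal D_n(g)|\le CZ_n\big(1+\|f\|_{C^r}+\|g\|_{C^r}\big)\|f-g\|_{C^r}. \tag{2.4}
$$

*Proof.* Inequality (2.3) restates $\mathcal L_n(\hat f_n)\le\mathcal L_n(f_{\mathcal H})$. For (2.4), write
$$
\mathcal D_n(f)-\mathcal D_n(g)=\Delta_n\big((f-g)(f+g)\big)-2\Delta_n\big((f-g)F\big)
$$
and apply the Leibniz rule. $\square$

**Lemma 2.2.** *Suppose that $\mathbb E|\Delta_n(hF)|^2+\mathbb E|\Delta_nh|^2\le e_n^2\|h\|_{C^k}^2$ for all smooth $h$. Then $\mathbb EZ_{n,r}^2\le Ce_n^2$ for every $r\ge k+d+1$.*

*Proof.* Let $\|h\|_{C^r}\le1$. By higher-order reflection across the faces of $K$ and a cutoff, $h$ extends to a function of period $2(b-a)$ in each variable with $C^r$ norm at most $C$. Its Fourier coefficients with respect to $\mathrm e_{\boldsymbol j}(x)=\exp(i\pi\boldsymbol j\cdot x/(b-a))$ are bounded by $C(1+|\boldsymbol j|)^{-r}$. The Fourier series therefore converges uniformly, and
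$$
Z_{n,r}\le C\sum_{\boldsymbol j\in\mathbb Z^d}(1+|\boldsymbol j|)^{-r}\big(|\Delta_n(\mathrm e_{\boldsymbol j}F)|+|\Delta_n\mathrm e_{\boldsymbol j}|\big).
$$
Minkowski's inequality gives $(\mathbb EZ_{n,r}^2)^{1/2}\le Ce_n\sum_{\boldsymbol j}(1+|\boldsymbol j|)^{k-r}\le Ce_n$. $\square$

## 3. Main Results

### 3.1. RQMC-based convergence rate

Put $\delta(y)=\min(y,1-y)$. For $v\subseteq\{1,\dots,s\}$, let $\partial_v=\prod_{j\in v}\partial/\partial u_j$.

**Definition 3.1 (Boundary growth condition [21]).** A function $g$ on $(0,1)^s$ satisfies the boundary growth condition with exponent $B>0$ and constant $C_g$ if, for every $v$, the derivative $\partial_vg$ is continuous and
$$
|\partial_vg(u)|\le C_g\prod_{j=1}^s\delta(u_j)^{-B-\mathbf 1\{j\in v\}} . \tag{3.1}
$$

The hypothesis of [23, Theorem 3.2] is that $F$ satisfies (3.1) for every $B>0$.

**Theorem 3.1.** *If $F$ satisfies (3.1) with $B<1/2$, then an RQMC sample satisfies*
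$$
\mathbb EZ_{n,2d+1}^2=O\big(n^{-2+2B}(\log n)^{s-1}\big).
$$
*If (3.1) holds for every $B>0$, the sample has order $\nu=1$ with index $2d+1$.*

*Proof.* By the Leibniz rule, $hF$ and $h$ satisfy (3.1) with constant $C\|h\|_{C^d}$. Apply Lemma A1, and then Lemma 2.2 with $k=d$. $\square$

Quadrature errors are controlled by derivatives, whereas the risk controls only an $L^2$ distance. The next lemma connects the two without loss.

**Lemma 3.1 (Inverse inequality).** *For every class $\mathcal H$ and every $r$, there is $C$ such that*
$$
\|f-g\|_{C^r}\le C\|f-g\|\qquad\text{for all }f,g\in\mathcal H .
$$

*Proof.* The function $G(\theta,\theta',x)=f_\theta(x)-f_{\theta'}(x)$ is real analytic on $\mathbb R^{2P+d}$. Fix $y\in\Theta\times\Theta\times K$. The ring of real analytic germs at $y$ is Noetherian. Hence the ideal generated by all the germs $\partial_x^\alpha G$ is generated by those with $|\alpha|\le k_y$, for some $k_y$.

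It follows that, on some open ball centered at $y$,
$$
\partial_x^\alpha G=\sum_{|\alpha'|\le k_y}c_{\alpha\alpha'}\,\partial_x^{\alpha'}G
$$
for all $|\alpha|=k_y+1$, with analytic coefficients $c_{\alpha\alpha'}$. Repeated differentiation and substitution give such a representation for every $\alpha$, on the same ball. Each coefficient is bounded on the concentric ball of half the radius.

Finitely many of these smaller balls cover $\Theta\times\Theta\times K$. Let $k$ be the largest of the corresponding $k_y$. Then for every $j$ there is $C_j$ such that
$$
\|h\|_{C^j}\le C_j\|h\|_{C^k}\qquad\text{for all } h=f-g,\ f,g\in\mathcal H. \tag{3.2}
$$
Lemma B1 and (3.2) give, for $\lambda\ge1$,
$$
\|h\|_{C^k}\le C\lambda^{k+d/2}\|h\|+CC_{k+1}\lambda^{-1}\|h\|_{C^k}.
$$
For $\lambda$ large, the last term can be absorbed on the left. Thus $\|h\|_{C^k}\le C\|h\|$, and (3.2) with $j=r$ completes the proof. $\square$

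Since $\mathcal H$ is bounded in $C^r$, Lemma 3.1 and (2.4) yield
$$
|\mathcal D_n(f)-\mathcal D_n(g)|\le CZ_n\|f-g\|,\qquad f,g\in\mathcal H. \tag{3.3}
$$

**Definition 3.2.** Let $\mathcal M$ be the compact set of minimizers of $\|f-f^*\|$ over $\mathcal H$. The target $f^*$ has *growth of order $q\ge2$* if
$$
\min_{g\in\mathcal M}\|f-g\|^q\le C\big(\|f-f^*\|^2-\mathcal A\big)\qquad\text{for all } f\in\mathcal H .
$$

**Lemma 3.2.** *Fix $\mathcal H$, and let $f^*\in L^2(K)$.*

*(i) The target $f^*$ has growth of some finite order. If $f^*\in\mathcal H$, it has growth of order $2$.*

*(ii) There is $k_0$, depending only on $\mathcal H$, with the following property. For $k\ge k_0$ and Lebesgue almost every $p\in\mathcal P_k$, the target $f^*+p$ has a unique nearest point in $\mathcal H$ and has growth of order $2$.*

*Proof.* (i) With the sine applied componentwise, put $J(\vartheta)=\|f_{R\sin\vartheta}-f^*\|^2-\mathcal A$. This function is nonnegative and has zeros. It is real analytic on $\mathbb R^P$, because the local power series of $f_\theta(x)$ in $\theta$ converge uniformly for $x\in K$. Łojasiewicz's inequality [3, Theorem 6.4] gives $q$ and $C$ such that
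$$
\operatorname{dist}(\vartheta,J^{-1}(0))^q\le CJ(\vartheta)\qquad\text{on }[-\pi,\pi]^P.
$$
The distance is bounded there, so we may take $q\ge2$. The map $\vartheta\mapsto f_{R\sin\vartheta}$ is Lipschitz into $L^2(K)$. It maps $[-\pi,\pi]^P$ onto $\mathcal H$ and $J^{-1}(0)$ onto $\mathcal M$. This proves the first assertion. The second is immediate from the definition.

(ii) Jackson's inequality $\|h-P_kh\|\le Ck^{-1}\|h\|_{C^1}$ and Lemma 3.1 give $k_0$ such that
$$
\|P_k(f-g)\|\ge\tfrac12\|f-g\|\qquad\text{for } f,g\in\mathcal H,\ k\ge k_0. \tag{3.4}
$$
For $p\in\mathcal P_k$, define
$$
\psi(p)=\max_{f\in\mathcal H}\big(2\langle f^*+p,f\rangle-\|f\|^2\big).
$$
The maximizers are the points of $\mathcal H$ nearest to $f^*+p$. The function $\psi$ is convex and globally Lipschitz on a finite-dimensional space. By Alexandrov's theorem [9, Section 6.4], it has a second-order Taylor expansion at almost every $p$.

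Fix such a $p$ and a maximizer $g$. Then $2P_kg$ is a subgradient of $\psi$ at $p$, so it equals $\nabla\psi(p)$. Hence, for some $C_p>0$,
$$
\psi(p+w)\le\psi(p)+2\langle w,g\rangle+C_p\|w\|^2\qquad\text{for all } w\in\mathcal P_k .
$$
For small $w$ this follows from the expansion, and for the remaining $w$ from the Lipschitz property.

For $f\in\mathcal H$, let $e(f)=\|f-f^*-p\|^2-\|g-f^*-p\|^2$. The definition of $\psi$ gives $\psi(p+w)\ge\psi(p)-e(f)+2\langle w,f\rangle$. Therefore
$$
e(f)\ge2\langle w,f-g\rangle-C_p\|w\|^2 .
$$
Take $w=P_k(f-g)/C_p$. By (3.4), $e(f)\ge\|f-g\|^2/(4C_p)$. $\square$

We state the next two theorems for a general order $\nu$. Under the hypothesis of [23, Theorem 3.2], they apply to RQMC with $\nu=1$ and $r=2d+1$.

**Theorem 3.2.** *Fix $\mathcal H$. If the sample has order $\nu$ and $f^*$ has growth of order $q$, then for every $\epsilon>0$,*
$$
\mathbb E\,\mathcal G_n=O\big(n^{-\nu q/(q-1)+\epsilon}\big).
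$$

*Proof.* Let $g\in\mathcal M$ be nearest to $\hat f_n$. By (2.3) and (3.3),
$$
\mathcal G_n\le CZ_n\|\hat f_n-g\|\le CZ_n\mathcal G_n^{1/q}.
$$
Thus $\mathcal G_n\le CZ_n^{q/(q-1)}$. Since $q/(q-1)\le2$, Jensen's inequality gives the result. $\square$

By Lemma 3.2, the exponent in [23, Theorem 3.2] can therefore always be raised above $1$. It can be raised to $2$ for the label $F+p$, for almost every $p\in\mathcal P_k$ with $k\ge k_0$.

To let the network grow, we need a version of (3.3) with explicit dependence on its size.

**Lemma 3.3.** *For all $\eta,A>0$ there is $C$, independent of the hidden widths and of $R$, such that*
$$
|\mathcal D_n(f)-\mathcal D_n(g)|\le V_n\big(\|f-g\|+n^{-A}\big)\quad\text{for } f,g\in\mathcal H,\qquad V_n:=C\Lambda^{2r+d/2}n^\eta Z_n .
$$

*Proof.* Put $\eta'=\eta/(r+d/2)$, and fix an integer $j>r+A/\eta'$. Lemma B1 with $\lambda=\Lambda n^{\eta'}$, followed by Lemma B2, gives
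$$
\|f-g\|_{C^r}\le C\Lambda^{r+d/2}n^\eta\|f-g\|+C\Lambda^rn^{-A}.
$$
Insert this bound and $\|f\|_{C^r}+\|g\|_{C^r}\le C\Lambda^r$ into (2.4). $\square$

For fixed $L\ge2$ and $\gamma>0$, let $\mathcal H_n^\gamma$ be the class of depth $L$ whose hidden widths and parameter bound all equal $\lceil n^\gamma\rceil$.

**Theorem 3.3.** *Suppose the sample has order $\nu$ with index $r$, and let $\epsilon>0$.*

*(i) With $\tau_n=\Lambda^{2r+d/2}n^{-\nu+\epsilon}$ and $C$ independent of the hidden widths and of $R$,*
$$
\mathbb E\,\mathcal G_n\le C\big(\sqrt{\mathcal A}\,\tau_n+\tau_n^2\big).
$$

*(ii) If $f^*$ is $C^\infty$ on a neighborhood of $K$ and $0<\gamma<\epsilon/(2L(4r+d))$, then ERM over $\mathcal H_n^\gamma$ satisfies*
$$
\mathbb E\,\mathcal E_n=O(n^{-2\nu+\epsilon}).
$$

*Proof.* (i) By the triangle inequality,
$$
\|\hat f_n-f_{\mathcal H}\|\le\sqrt{\mathcal A+\mathcal G_n}+\sqrt{\mathcal A}\le2\sqrt{\mathcal A}+\sqrt{\mathcal G_n}.
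$$
Use (2.3) and Lemma 3.3 with $\eta=\epsilon/2$ and $A=\nu$. Since $V_n\sqrt{\mathcal G_n}\le(V_n^2+\mathcal G_n)/2$, we obtain
$$
\mathcal G_n\le4V_n\sqrt{\mathcal A}+V_n^2+2V_nn^{-\nu}.
$$
Now take expectations, using $\mathbb EV_n^2\le C\tau_n^2$ and $n^{-\nu}\le\tau_n$.

(ii) Here $\Lambda\le Cn^{2L\gamma}$. By (i), for every $\epsilon'>0$,
$$
\mathbb E\,\mathcal E_n\le C\big(\mathcal A+n^{-2\nu+2L(4r+d)\gamma+\epsilon'}\big).
$$
By Lemma B3, $\mathcal A$ decays faster than any power of $n$. Choose $\epsilon'$ small. $\square$

### 3.2. MC-based convergence rate

We record the MC case only as a benchmark. For independent uniform points, $\mathbb E|\Delta_ng|^2\le n^{-1}\|g\|_{L^2}^2$. By Lemma 2.2, the sample has order $1/2$ with any index $r\ge d+1$. Theorem 3.2 with $q=2$ and Theorem 3.3(ii) then give the familiar regression rate $O(n^{-1+\epsilon})$. Theorem 4.1 shows that this exponent is exact for the heat equation.

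### 3.3. Applications to linear Kolmogorov PDEs with affine drift and diffusion

The following is Assumption 3.1 of [23], together with the simulation schemes used there.

**Assumption 3.1.** The function $\varphi$ is $C^\infty$, and each of its partial derivatives has at most polynomial growth. The label is $F(u)=\varphi(\Psi(x,z))$ with $z=\Phi^{-1}(u_{d+1:s})$, in one of three cases.

(a) The coefficients are constants $\bar\mu,\bar\sigma$. Then $D=d$ and $\Psi(x,z)=x+T\bar\mu+\sqrt T\bar\sigma z$.

(b) We have $\mu(x)=\operatorname{diag}(x)\bar\mu$ and $\sigma(x)=\operatorname{diag}(x)\bar\sigma$. Then $D=d$ and, with $\bar\sigma_j$ the $j$th row of $\bar\sigma$,
$$
\Psi_j(x,z)=x_j\exp\big((\bar\mu_j-\tfrac12|\bar\sigma_j|^2)T+\sqrt T\,\bar\sigma_j\cdot z\big).
$$

(c) The coefficients are affine. Then $D=Md$, and $\Psi(x,z)$ is the result of $M$ Euler–Maruyama steps of length $T/M$. It is a polynomial in $(x,z)$.

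In cases (a) and (b), $f^*=u^*(T,\cdot)$. In case (c), as in [23], $M$ is fixed and $f^*$ is the Euler approximation of $u^*(T,\cdot)$. Write $\mathcal T$ for the linear map $\varphi\mapsto f^*$.

**Lemma 3.4.** *Under Assumption 3.1, $F$ satisfies (3.1) for every $B>0$, and $f^*\in C^\infty(\mathbb R^d)$. For each $k$, the map $\mathcal T$ is a bijection of $\mathcal P_k$, except possibly for finitely many $M$ in case (c).*

*Proof.* Each partial derivative of $\varphi\circ\Psi$ obeys a bound
$$
|\partial^\alpha(\varphi\circ\Psi)(x,z)|\le C_\alpha e^{C_\alpha|z|}, \tag{3.5}
$$
locally uniformly in $x$. Differentiation under the Gaussian integral shows that $f^*$ is smooth. Condition (3.1), which was also verified in [23], follows from (3.5) and the Gaussian tail bounds
$$
|\Phi^{-1}(y)|\le\sqrt{2\log(1/\delta(y))},\qquad (\Phi^{-1})'(y)\le C/\delta(y). \tag{3.6}
$$

In case (a), $\mathcal T$ preserves the top-degree part of every polynomial. In case (b), every monomial is an eigenfunction with a positive eigenvalue. So $\mathcal T$ is bijective on $\mathcal P_k$ in both cases.

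In case (c), $\mathcal T=(\mathcal T_{T/M})^M$, where
$$
\mathcal T_\tau p(x)=\mathbb E\,p\big(x+\tau\mu(x)+\sqrt\tau\,\sigma(x)B_1\big).
$$
This operator maps $\mathcal P_k$ into itself. Odd Gaussian moments vanish, so its determinant is a polynomial in $\tau$. That polynomial equals $1$ at $\tau=0$ and thus has finitely many zeros. $\square$

**Theorem 3.4.** *Let Assumption 3.1 hold, and use an RQMC sample.*

*(i) For every fixed class $\mathcal H$, there is $\kappa>1$, depending on $\mathcal H$ and the problem, such that*
$$
\mathbb E\big[\mathcal L(\hat f_n)-\mathcal L(f_{\mathcal H})\big]=O(n^{-\kappa}).
$$

*(ii) Fix $\mathcal H$ and $k\ge k_0(\mathcal H)$. In case (c), exclude the finitely many $M$ of Lemma 3.4. For Lebesgue almost every $p\in\mathcal P_k$, the problem with initial function $\varphi+p$ satisfies*
$$
\mathbb E\big[\mathcal L(\hat f_n)-\mathcal L(f_{\mathcal H})\big]=O(n^{-2+\epsilon})\qquad\text{for every }\epsilon>0 .
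$$
*This rate also holds for every problem with $f^*\in\mathcal H$.*

*(iii) For every $\varphi$, every $\epsilon>0$ and every $0<\gamma<\epsilon/(2L(9d+4))$, ERM over $\mathcal H_n^\gamma$ satisfies*
$$
\mathbb E\|\hat f_n-f^*\|^2=O(n^{-2+\epsilon}).
$$

*Proof.* By Lemma 3.4 and Theorem 3.1, the sample has order $1$ with index $2d+1$. Part (i) follows from Lemma 3.2(i) and Theorem 3.2, with any $\kappa\in(1,q/(q-1))$.

For (ii), the function $\varphi+p$ satisfies Assumption 3.1 and has target $f^*+\mathcal Tp$. A linear bijection of $\mathcal P_k$ preserves null sets. Hence, by Lemma 3.2(ii), Theorem 3.2 applies with $q=2$ for almost every $p$. It also applies with $q=2$ when $f^*\in\mathcal H$.

Part (iii) is Theorem 3.3(ii). $\square$

The proof of Lemma 4.1 below shows that the exponent $2$ comes from the Gaussian tails. This limit disappears if the loss is weighted. We use heavy-tailed importance sampling, as Ouyang, Wang and He [17] did for integration, together with Dick's higher-order scrambling.

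Let $\beta$ be prime and let $\ell\in\mathbb N$. Scramble the first $n=\beta^m$ points of a digital $(t,\ell s)$-sequence and interlace their digits in groups of $\ell$ coordinates. This gives points $\boldsymbol v_i\in(0,1)^s$; for $\ell=1$ they form an ordinary RQMC sample. By [6] and its erratum, their equal-weight rule has root mean square error $O(n^{-\ell-1/2+\epsilon})$ for every integrand with square-integrable mixed derivatives up to order $\ell$ in each variable.

From each point $v=\boldsymbol v_i$, form the sample point $\boldsymbol u_i$ and weight $\omega_i$ by
$$
z_j=\tan\big(\pi(v_{d+j}-\tfrac12)\big),\qquad u=(v_{1:d},\Phi(z)),\qquad \omega=\prod_{j=1}^D\pi(1+z_j^2)\phi(z_j). \tag{3.7}
$$

**Theorem 3.5.** *Under Assumption 3.1, the sample (3.7) has order $\ell+1/2$. Consequently, part (i) of Theorem 3.4 holds with some $\kappa>\ell+1/2$. Parts (ii) and (iii) hold with the rate $O(n^{-2\ell-1+\epsilon})$, where in (iii) $\gamma>0$ is sufficiently small.*

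*Proof.* The weight $\omega$ is the Jacobian of $v\mapsto u$. Hence $\Delta_n(hF)$ is the error of the equal-weight rule for $v\mapsto\omega(v)(hF)(u(v))$.

We have $\partial/\partial v_{d+j}=\pi(1+z_j^2)\,\partial/\partial z_j$. By (3.5), each derivative of order at most $k$ of this integrand is bounded by $C_k\|h\|_{C^k}e^{C_k|z|-|z|^2/2}$. So the integrand extends smoothly to $[0,1]^s$, with $C^{\ell s}$ norm at most $C\|h\|_{C^{\ell s}}$. The same holds with $F$ replaced by $1$.

By the uniform boundedness principle, the constant in Dick's bound is at most a multiple of the $C^{\ell s}$ norm of the integrand. Lemma 2.2 with $k=\ell s$ gives the stated order. The rest follows as in Theorem 3.4. $\square$

## 4. Examples

We return to the two models tested numerically in [23].

### 4.1. Heat equation

Let $\mu=0$ and $\sigma=\sqrt2\,I$, and let $\varphi$ be a nonconstant polynomial. This includes the choice $\varphi(x)=|x|^2$ in [23]. We take $r=2d+1$ and consider two kinds of samples:

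- an MC sample, with $\nu=1/2$;
- an RQMC sample whose one-dimensional projections are $(0,m,1)$-nets, as for the Sobol' and Faure sequences, with $\nu=1$.

**Lemma 4.1.** *Let $h,g\in C(K)$ with $h\not\equiv0$, and put $\xi_n=\Delta_n(h(F-g))$. For every $\eta>0$, the events*
$$
\Omega_n=\big\{|\xi_n|\ge n^{-\nu-\eta},\ Z_n\le n^{-\nu+\eta}\big\}
$$
*satisfy $\liminf_n\mathbb P(\Omega_n)>0$.*

*Proof.* Chebyshev's inequality gives $\mathbb P(Z_n>n^{-\nu+\eta})\to0$. For MC, the variable $h(X)(Y-g(X))$ has finite variance. This variance is positive because $\operatorname{Var}(Y\mid X)>0$, so the central limit theorem proves the claim.

For RQMC, assume without loss of generality that $\partial_1\varphi\not\equiv0$. In coordinate $d+1$, the points occupy distinct intervals $[j/n,(j+1)/n)$. Their later digits are therefore scrambled by independent permutations. Hence their relative positions in these intervals are independent and uniform, and are independent of which interval each point occupies.

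Let $i^*$ be the index with $u_{i^*,d+1}<1/n$, and put $W=nu_{i^*,d+1}$. Let $\mathcal F$ be generated by $i^*$ and by all coordinates of all points except $u_{i^*,d+1}$. Then $W$ is uniform and independent of $\mathcal F$. The vector $u'$ of the other coordinates of $\boldsymbol u_{i^*}$ is uniform on $(0,1)^{s-1}$, because $i^*$ depends only on the scrambling of coordinate $d+1$.

At this point of the sample, write $y=x+\sqrt{2T}z$. The vector $u'$ determines $x$ and $y_2,\dots,y_d$. Regard $\partial_1\varphi$ as a polynomial in $y_1$. Fix a set $E$ of values of $u'$, of positive measure, on which $y_2,\dots,y_d$ are bounded and on which both $h(x)$ and the leading coefficient of this polynomial are bounded away from zero.

We have $y_1\le b+\sqrt{2T}\Phi^{-1}(1/n)\to-\infty$. Thus, for large $n$, $|\partial_1\varphi(y)|\ge c$ for all $u'\in E$ and all $W\in(0,1)$. Mills' inequality gives
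$$
\phi(\Phi^{-1}(W/n))\le\phi(\Phi^{-1}(1/n))\le Cn^{-1}\sqrt{\log n}.
$$
Conditionally on $\mathcal F$, on the event $\{u'\in E\}$, we obtain
$$
\left|\frac{\partial\xi_n}{\partial W}\right|=\frac{\sqrt{2T}\,|h(x)\,\partial_1\varphi(y)|}{n^2\,\phi(\Phi^{-1}(W/n))}\ge\frac{c}{n\sqrt{\log n}} .
$$
On this event, $\mathbb P(|\xi_n|<n^{-1-\eta}\mid\mathcal F)\le Cn^{-\eta}\sqrt{\log n}$, which tends to $0$. $\square$

**Theorem 4.1.** *For both kinds of samples, the following hold.*

*(i) If $0<\gamma<\epsilon/(2L(9d+4))$, then ERM over $\mathcal H_n^\gamma$ satisfies, for all large $n$,*
$$
c\,n^{-2\nu-\epsilon}\le\mathbb E\|\hat f_n-u^*(T,\cdot)\|^2\le C\,n^{-2\nu+\epsilon}.
$$

*(ii) Fix $\mathcal H$. Suppose that $\mathcal M=\{f_\theta\}$ for some $\theta\in\Theta$ and that $f^*$ has growth of order $q$. Suppose also that, for some $j$,*
$$
|\theta_j|<R,\qquad \partial f_\theta/\partial\theta_j\not\equiv0,\qquad \mathcal L(f_{\theta+\tau\boldsymbol e_j})-\mathcal L(f_\theta)=O(|\tau|^q).
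$$
*Then $\mathbb E\,\mathcal G_n=n^{-\nu q/(q-1)+o(1)}$. For $q=2$, the last condition follows from the first.*

*Proof.* The upper bounds are Theorems 3.3 and 3.2. We prove the lower bounds.

(i) Put $\gamma'=L(9d+4)\gamma$. Choose $\eta>0$ with $2\gamma'+8\eta<\epsilon$, and choose $A>\nu+\epsilon$. For large $n$, Lemma B3 gives $g_n\in\mathcal H_n^\gamma$ with output bias zero and $\sup_K|g_n-f^*|\le n^{-A}$.

Apply Lemma 4.1 with $h=1$ and $g=f^*$, so that $\xi_n=Q_n(F-f^*)$. Put $\tau=Q_n(F-g_n)$. Then $|\tau-\xi_n|\le n^{-A}$ and $|\xi_n|\le CZ_n$. On $\Omega_n$, for large $n$, it follows that $\frac12n^{-\nu-\eta}\le|\tau|\le1$.

Hence $g_n+\tau\in\mathcal H_n^\gamma$, and $\mathcal L_n(g_n+\tau)=\mathcal L_n(g_n)-\tau^2$. Moreover $\mathcal L(g_n)-\mathcal L(\hat f_n)\le n^{-2A}$. By Lemma 3.3,
$$
\tfrac14n^{-2\nu-2\eta}\le\mathcal L_n(g_n)-\mathcal L_n(\hat f_n)\le n^{-2A}+Cn^{\gamma'-\nu+2\eta}\big(\sqrt{\mathcal E_n}+2n^{-A}\big).
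$$
Thus $\sqrt{\mathcal E_n}\ge cn^{-\nu-\gamma'-4\eta}$ on $\Omega_n$, which proves (i).

(ii) Put $g_\tau=f_{\theta+\tau\boldsymbol e_j}$, $h=\partial f_\theta/\partial\theta_j$ and $\kappa=q/(q-1)$. Apply Lemma 4.1 with this $h$, with $g=g_0$, and with $2\eta<\nu/(q-1)$. Since $g_\tau=g_0+\tau h+O(\tau^2)$ in $C^r$, for small $\tau$ we have
$$
\mathcal L_n(g_\tau)-\mathcal L_n(g_0)\le C|\tau|^q-2\tau\xi_n+CZ_n\tau^2 .
$$
On $\Omega_n$, take $\tau=c_1\operatorname{sign}(\xi_n)\,n^{-(\nu+\eta)/(q-1)}$ with $c_1>0$ small. For large $n$, the first and third terms are each at most $|\tau\xi_n|/2$. Using $\mathcal L(g_0)\le\mathcal L(\hat f_n)$ and (3.3), we get
$$
c_1n^{-(\nu+\eta)\kappa}\le\mathcal L_n(g_0)-\mathcal L_n(\hat f_n)\le Cn^{-\nu+\eta}\|\hat f_n-g_0\| .
$$
Since $q(\kappa-1)=\kappa$, the growth condition gives
$$
\mathcal G_n\ge c\|\hat f_n-g_0\|^q\ge c\,n^{-\nu\kappa-q(\kappa+1)\eta}\qquad\text{on }\Omega_n .
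$$
As $\eta$ is arbitrarily small, (ii) follows. $\square$

Part (i) separates the sampling methods. With the same networks, the mean squared error is at most $Cn^{-2+\epsilon}$ for RQMC and at least $cn^{-1-\epsilon}$ for MC.

The next theorem shows that the exceptional set in Theorem 3.4(ii) can be nonempty. It also shows that no single $\kappa>1$ works for all problems in Theorem 3.4(i), even for one fixed class.

**Theorem 4.2.** *Let $d=1$ and $K=[0,1]$, and let $\mathcal H$ have one hidden neuron. For all but countably many $R$ and every even $q\ge2$, there is a polynomial $\varphi$ for which the above RQMC samples give*
$$
\mathbb E\,\mathcal G_n=n^{-q/(q-1)+o(1)} .
$$

*Proof.* Since $\rho$ is analytic and is not a polynomial, all but countably many $R$ satisfy $\rho^{(j)}(R)\ne0$ for every $j\ge1$. Fix such an $R$. Write
$$
f_{w,\zeta}(x)=\zeta_1\rho(wx+\zeta_2)+\zeta_3,\qquad \zeta^*=(R,R,R).
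$$

*Step 1: a degenerate objective.* For coefficients $a_0,\dots,a_q$ to be chosen, put
$$
\mathcal R(h)=\sum_{j=0}^qa_jh^{(j)}(0),\qquad J(w,\zeta)=\|f_{w,\zeta}\|^2-2\mathcal R(f_{w,\zeta}).
$$
Up to a constant, $J(w,\zeta^*)$ equals $\|f_{w,\zeta^*}\|^2-2R\sum_{j=1}^qa_j\rho^{(j)}(R)w^j$. Choose $a_1,\dots,a_{q-1}$ to cancel its Taylor coefficients of orders $1,\dots,q-1$ at $w=0$. Then choose $a_q$ so that
$$
2w^q\le J(w,\zeta^*)-J(0,\zeta^*)\le Cw^q\qquad\text{for }|w|\le R. \tag{4.1}
$$
This difference does not depend on $a_0$.

We have $|\rho(y)|<\rho(R)$ for $-R\le y<R$. Hence $f_{w,\zeta}(0)=\zeta_1\rho(\zeta_2)+\zeta_3$ has the unique maximizer $\zeta^*$ on $[-R,R]^3$. Its three partial derivatives are positive at this corner, so compactness gives $f_{w,\zeta^*}(0)-f_{w,\zeta}(0)\ge c|\zeta-\zeta^*|$. The other terms of $J$ are Lipschitz in $\zeta$, uniformly in $w$. For large $a_0>0$, therefore,
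$$
J(w,\zeta)-J(w,\zeta^*)\ge2|\zeta-\zeta^*|\qquad\text{on }\Theta. \tag{4.2}
$$

*Step 2: a polynomial target.* Define $p_k\in\mathcal P_k$ by $\langle p_k,h\rangle=\mathcal R(P_kh)$. Up to a constant, $\|f_{w,\zeta}-p_k\|^2$ equals
$$
J_k=J+H_k,\qquad H_k(w,\zeta)=2\mathcal R(f_{w,\zeta}-P_kf_{w,\zeta}).
$$
The Markov and Nikolskii inequalities give $\|p\|_{C^q}\le Ci^{2q+1}\|p\|$ for $p\in\mathcal P_i$, and Jackson's inequality gives $\|h-P_ih\|\le Ci^{-2q-3}\|h\|_{C^{2q+3}}$; see [5]. Summing the increments $(P_{i+1}-P_i)h$ over $i\ge k$ yields
$$
\|h-P_kh\|_{C^q}\le Ck^{-1}\|h\|_{C^{2q+3}}.
$$
Applying this to the parameter derivatives of $f_{w,\zeta}$ shows that $H_k\to0$ in $C^q(\Theta)$.

The function $\partial_w^jf_{w,\zeta^*}|_{w=0}$ is a multiple of $x^j$. Hence $\partial_w^jH_k(0,\zeta^*)=0$ for $0\le j\le q\le k$. For large $k$, we conclude that
$$
|H_k(w,\zeta^*)|\le w^q,\qquad |H_k(w,\zeta)-H_k(w,\zeta^*)|\le|\zeta-\zeta^*| .
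$$
Together with (4.1) and (4.2), this gives
$$
J_k(w,\zeta)-J_k(0,\zeta^*)\ge w^q+|\zeta-\zeta^*|,\qquad J_k(w,\zeta^*)-J_k(0,\zeta^*)\le Cw^q .
$$
So $p_k$ has the unique nearest point $f_{0,\zeta^*}$ and has growth of order $q$. The parameter $w$ meets the conditions of Theorem 4.1(ii), since $\partial_wf_{w,\zeta^*}|_{w=0}=R\rho'(R)x$.

*Step 3: the initial function.* Take also $k\ge q+1$. Then $\langle p_k,1\rangle=a_0>0$ and $\langle p_k,x^{q+1}\rangle=0$, so $p_k$ is not constant. By Lemma 3.4, $\varphi=\mathcal T^{-1}p_k$ is a nonconstant polynomial with target $p_k$. Theorem 4.1(ii) completes the proof. $\square$

### 4.2. Black–Scholes model

The second experiment in [23] uses a rainbow put, whose payoff is a multiple of $\max(0,K_0-\min_jx_j)$ for a strike $K_0$. This payoff is Lipschitz but violates Assumption 3.1, so the theory in [23] does not cover it.

**Theorem 4.3.** *Let the coefficients and the label be as in case (b), with $a>0$ and $\bar\sigma$ invertible. Let $\varphi$ be any Lipschitz function. For every $\epsilon>0$ and all sufficiently small $\gamma>0$, ERM over $\mathcal H_n^\gamma$ with an RQMC sample satisfies*
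$$
\mathbb E\|\hat f_n-u^*(T,\cdot)\|^2=O\big(n^{-1-1/d+\epsilon}\big).
$$

*Proof.* The function $\varphi\circ\Psi$ is locally Lipschitz and satisfies (3.5) almost everywhere for $|\alpha|\le1$. By (3.6), the functions $hF$ and $h$ satisfy the hypothesis of Lemma A2 for every small $B>0$, with constant $C\|h\|_{C^1}$. Since $s=2d$, Lemma 2.2 shows that the sample has order $1/2+1/(2d)$.

In the variables $\log x_j$, the target is the convolution of a function of at most exponential growth with a nondegenerate Gaussian density. It is therefore smooth near $K$, and Theorem 3.3(ii) applies. $\square$

## 5. Conclusion

For the estimator of [23], the RQMC exponent is $2$ in place of $1$. This holds for almost every initial function when the network is fixed. It holds for the total error, for every admissible initial function, when the network grows slowly. The heat equation shows that the exponent cannot be increased in general without changing the estimator, and that the exceptional set for fixed networks cannot be removed. A weighted loss with higher-order scrambling reaches any prescribed order.

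All results are asymptotic in $n$ at fixed dimension, and they concern exact empirical minimizers. The constants in Lemmas 3.1 and 3.2 are not effective. Theorem 3.3 is explicit in the widths and the parameter bound, but its constant is not tracked in $d$. We make no claim about tractability in the dimension or about the error of gradient-based training.

## Appendix A. Variance of scrambled nets

The exponent in the first lemma is known [11, 13]. We give a proof along the lines of [13, 20] because we need the dependence on $C_g$.

**Lemma A1.** *If $g$ satisfies (3.1) with $B<1/2$, then an RQMC sample satisfies*
$$
\mathbb E|\Delta_ng|^2\le CC_g^2\,n^{-2+2B}(\log n)^{s-1},
$$
*with $C$ independent of $g$.*

*Proof.* Let $E_l$ average a function on $(0,1)$ over the $\beta$-adic intervals of length $\beta^{-l}$, and let $E_{-1}=0$. The operators $\Pi_{\boldsymbol l}=\bigotimes_j(E_{l_j}-E_{l_j-1})$ are mutually orthogonal projections that sum to the identity. Write $|\boldsymbol l|=\sum_jl_j$. By (2.2),
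$$
\mathbb E|\Delta_ng|^2\le\frac\Gamma n\sum_{|\boldsymbol l|>m-t}\|\Pi_{\boldsymbol l}g\|_{L^2}^2. \tag{A.1}
$$

Consider first one variable. For $l\ge1$, let $I\subset J$ be the intervals of lengths $\beta^{-l}$ and $\beta^{1-l}$ that contain $u$. Let $k_l(u,\cdot)$ be the distribution function of the uniform law on $J$ minus that of the uniform law on $I$. It vanishes outside $J$, and $|k_l(u,y)|\le\min(1,\beta^l\delta(y))$. Integration by parts gives
$$
(E_l-E_{l-1})g(u)=\int_0^1k_l(u,y)g'(y)\,dy,
$$
where the boundary terms vanish because $B<1$.

Apply this in each coordinate with $l_j\ge1$. By (3.1), $|\Pi_{\boldsymbol l}g(u)|\le C_g\prod_jw_{l_j}(u_j)$, where
$$
w_0=\int_0^1\delta(y)^{-B}dy,\qquad w_l(u)=\int_J\min\big(1,\beta^l\delta(y)\big)\,\delta(y)^{-1-B}dy .
$$
If $J$ is the $i$th interval counted from the nearer endpoint, then $w_l(u)\le C\beta^{lB}i^{-1-B}$. Hence $\|w_l\|_{L^2}^2\le C\beta^{-l(1-2B)}$. There are $O(k^{s-1})$ indices with $|\boldsymbol l|=k$, so summing in (A.1) proves the lemma. $\square$

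**Lemma A2.** *Let $s\ge2$ and $0<3B\le2/s$. Suppose that $g$ is locally Lipschitz and satisfies inequality (3.1) almost everywhere for $|v|\le1$. Then an RQMC sample satisfies*
$$
\mathbb E|\Delta_ng|^2\le CC_g^2\,n^{-1-2/s+3B},
$$
*with $C$ independent of $g$.*

*Proof.* Partition $(0,1)$ into the maximal $\beta$-adic intervals whose closures avoid $0$ and $1$. At most $2\beta$ of them have length $\beta^{-l}$, and $\delta\ge\beta^{-l}$ on each of these. On a product box with levels $\boldsymbol l$, we have
$$
|g|\le C_g\beta^{B|\boldsymbol l|},\qquad |\partial_jg|\le C_g\beta^{B|\boldsymbol l|+l_j}.
$$

If $|\boldsymbol l|\le m-t$, cut each side of the box into $\beta^k$ equal parts, where $k=\lfloor(m-t-|\boldsymbol l|)/s\rfloor$. The resulting cells are elementary intervals of volume at least $\beta^{t-m}$. The oscillation of $g$ on each cell is at most $sC_g\beta^{B|\boldsymbol l|-k}$.

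Let $g_0$ equal the mean of $g$ on each such cell, and zero on the remaining boxes. Then
$$
\|g-g_0\|_{L^2}^2\le CC_g^2\sum_{\boldsymbol l}\beta^{-(1-2B)|\boldsymbol l|}\min\big\{1,(\beta^{|\boldsymbol l|}/n)^{2/s}\big\}.
$$
Since $\min(1,y^{2/s})\le y^{2/s-3B}$, the sum is at most
$$
n^{-2/s+3B}\sum_{\boldsymbol l}\beta^{-(1-2/s+B)|\boldsymbol l|}\le Cn^{-2/s+3B}.
$$
Now apply (2.2). $\square$

## Appendix B. Estimates for swish networks

**Lemma B1.** *For integers $j>r\ge0$, there is $C=C(j,r,K)$ such that*
$$
\|h\|_{C^r}\le C\big(\lambda^{r+d/2}\|h\|+\lambda^{r-j}\|h\|_{C^j}\big)\qquad\text{for all } h\in C^j(K),\ \lambda\ge1 .
$$

*Proof.* Let $|h|_j=\max_{|\alpha|=j}\sup_K|\partial^\alpha h|$, and let $p$ be the Taylor polynomial of $h$ of degree $j-1$ at a point of $K$. Then $\|h-p\|_{C^r}\le C|h|_j$. Equivalence of norms on $\mathcal P_{j-1}$ gives $\|p\|_{C^r}\le C\|p\|\le C(\|h\|+|h|_j)$. Hence $\|h\|_{C^r}\le C(\|h\|+|h|_j)$.

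Rescale this inequality to a subcube of side $(b-a)/\lambda$ containing a given $x\in K$. For $|\alpha|\le r$, we obtain
$$
\lambda^{-|\alpha|}|\partial^\alpha h(x)|\le C\big(\lambda^{d/2}\|h\|+\lambda^{-j}|h|_j\big),
$$
which proves the claim. $\square$

**Lemma B2.** *For $j\ge1$ and $f\in\mathcal H$, we have $\|f\|_{C^j}\le C\Lambda^j$, with $C=C(j,L,K)$.*

*Proof.* Put $\Lambda_0=\Lambda^{1/L}$. We claim that each output of the $l$th affine layer is bounded by $C\Lambda_0^l$, and that its derivatives of order $i\ge1$ are bounded by $C_i\Lambda_0^{li}$. This is clear for $l=1$.

We have $|\rho(y)|\le|y|$, and all derivatives of $\rho$ of positive order are bounded. By the Faà di Bruno formula, applying $\rho$ preserves the claimed bounds up to constants. The next affine map contributes at most a factor $C\Lambda_0$. This proves the claim by induction, and $l=L$ gives the lemma. $\square$

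The last lemma uses a classical device: expand in a Fourier series, then synthesize each wave from translates of the activation function (cf. [15]).

**Lemma B3.** *Let $f$ be $C^\infty$ near $K$, and let $L\ge2$ and $A>0$. For all large $N$, there is a network $g$ of depth $L$, with hidden widths $N$, parameter bound $N$ and output bias zero, such that $\sup_K|f-g|\le N^{-A}$.*

*Proof.* Put $\chi(y)=\rho(y+1)-2\rho(y)+\rho(y-1)$. This is the convolution of the Schwartz function $\rho''$ with the unit hat function. So $\chi$ is a Schwartz function with integral $1$. Fix $\omega>0$ with $\hat\chi(\omega):=\int\chi(y)e^{-i\omega y}dy\ne0$.

Call an error *negligible* if it decays faster than every power of the integer $J$. Poisson summation gives
$$
\frac1J\sum_{l\in\mathbb Z}e^{i\omega l/J}\chi(y-l/J)=\sum_{k\in\mathbb Z}\hat\chi(\omega+2\pi kJ)\,e^{i(\omega+2\pi kJ)y}.
$$
The sum over $k\ne0$ is negligible. For $|y|\le CJ$, so is the sum over $|l|>J^3$. Uniformly in this range, and up to a negligible error,
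$$
e^{i\omega y}=\frac1{J\hat\chi(\omega)}\sum_{|l|\le J^3}e^{i\omega l/J}\chi(y-l/J). \tag{B.1}
$$

Extend $f|_K$ to a smooth function of period $2(b-a)$ in each variable. Its Fourier coefficients decay faster than any power, so truncating the series to $|\boldsymbol j|_\infty\le J$ causes a negligible error. In each remaining term, substitute (B.1) with $y=\pi\boldsymbol j\cdot x/(\omega(b-a))$, and take real parts.

The result is a network with one hidden layer, $O(J^{d+3})$ neurons, parameters of size $O(J^2)$, output bias zero, and negligible uniform error. Take $J=\lfloor N^{1/(d+4)}\rfloor$.

For $L>2$, pass the output through each additional layer using the identity $\rho(y)-\rho(-y)=y$, which needs two neurons. Give all unused neurons zero weights. $\square$
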